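\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Smin}{S_{\mathrm{min}}}
\newcommand{\Sfb}{S_{\mathrm{fb}}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{State Feedback Improves Echo State Networks on Prescribed Data, with Exceptions of Optimal Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An echo state network (ESN) can be tuned from the outside by adding a linear function of its state to its input. Ehlers, Nurdin and Soh showed that this feedback lowers the training error for almost every joint choice of reservoir, input and target. In applications only the reservoir is random, and their theorem gives no guarantee for a prescribed data set. In this paper, we remove the genericity assumption on the data and determine the size of the exceptional set. Consider a sigmoid or tanh network with $n$ nodes and $N\ge n+2$ training steps. For every nonconstant target and every input that does not vanish throughout the startup period, we prove that feedback strictly lowers the cost, and preserves convergence, for all reservoirs outside a set of codimension at least $\min(n,N-n-1)$. This bound is optimal for all $n$ and $N$. For $N\ge 2n+1$ the codimension is exactly $n$ on every such data set, and the cost of almost every reservoir has only finitely many stationary feedback vectors. We also bound the gain from below, uniformly in the target, by a multiple of the gain from $n$ additional readout signals, with a factor that tends to one as the normalized error tends to zero. The proofs rest on an algebraic independence property of ESN states that we derive from the Ax--Schanuel theorem.
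\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer processes an input sequence $\{u_k\}$ with a dynamical system that is never trained, and fits only an affine readout of its state. In an echo state network (ESN) \cite{Jaeger01,JH04} with $n$ nodes, the system and the readout are
\begin{align}
x_{k+1}&=g(Ax_k+Bu_k),\label{eq:states}\\
\hat y_k&=W^\top x_k+C,\label{eq:output}
\end{align}
where $A\in\R^{n\times n}$ and $B\in\R^n$ are drawn at random and $g$ acts on each component. The parameters $W$ and $C$ are fitted to a target sequence $\{y_k\}$ by linear regression.

ESNs are universal as a class \cite{GO18}, but an individual reservoir may suit a task poorly, and in a physical device its internal weights may be inaccessible. Feedback offers a way around this. Maass, Joshi and Sontag \cite{MJS07} showed that suitable nonlinear feedback and readout functions let certain fixed continuous-time systems emulate a large class of differential equations. Luko\v{s}evi\v{c}ius \cite{Luko07} trained feedback signals of ESNs against auxiliary targets, and Sussillo and Abbott \cite{SA09} used feedback to generate patterns.

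The closest work is that of Ehlers, Nurdin and Soh \cite{ENS}. They replace $u_k$ by $u_k+V^\top x_k$, which changes $A$ into $A+BV^\top$. Their Theorem~1 states that some $V$ strictly lowers the training cost and preserves convergence, except when $(A,B,\{u_k\},\{y_k\})$ lies in a set of lower dimension. They also observe numerically that feedback is worth at least a doubling of the number of nodes.

That theorem leaves three questions open. The first is whether feedback helps on a \emph{given} data set. A lower-dimensional set of quadruples may contain all reservoirs for particular data, and standard data are far from generic: in channel equalization the target takes four values, and in forecasting it is a shift of the input. Accordingly, the result for fixed data in \cite[Corollary~1]{ENS} takes as a hypothesis that the gradient is nonzero with positive probability. The second question is the size of the exceptional set, for which only positive codimension is obtained. The third is the size of the gain.

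Related results on sigmoidal networks also use generic data. Sontag \cite{Sontag96} proved finiteness results for the critical points of least-squares problems with generic regression data. Fukumizu \cite{Fuku96} characterized the linear independence of the parameter derivatives of networks with one hidden layer. Grohs and Tr\"odler \cite{GT26} recently did so for deep feedforward tanh networks, and obtained full rank of the sampled Jacobian at generic sample points.

In this work the data are held fixed, so we cannot perturb them or continue analytically in them. We use instead the theorem of Ax \cite{Ax71} on exponentials in differential fields. Bounding dimensions with this theorem is a known technique in the theory of exponential equations \cite{Zilber02,Kirby10}. Its arithmetic counterpart, Schanuel's conjecture, has been applied to graph neural networks with rational weights by Kojelis and Lutz \cite{KL26}. We also use Sussmann's lemma on the independence of sigmoids \cite{Sussmann92}, and o-minimality, whose use for neural networks goes back to \cite{MS93}. Our main new tool is that $d<n$ analytic constraints on the weights of an ESN can force at most $d$ independent algebraic relations among its training states, however long the training sequence is.

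The goal of this paper is to settle the first two questions and to give a bound for the third. For each data set satisfying two explicit conditions, we show that the exceptional reservoirs have codimension at least $\min(n,N-n-1)$, and that this number cannot be raised. For $N\ge n+2$ this contains the theorem of \cite{ENS}. Our proof is independent of theirs. In particular, it does not need the assertion, made in the proof of their Lemma~3, that a large feedback gain must worsen the fit.

Section~\ref{sec:theory} fixes the model. Section~\ref{sec:proof} states and proves the main theorem. Section~\ref{sec:optimize} applies it to the optimization of $V$. Section~\ref{sec:double} compares feedback with a doubling of the nodes, and Section~\ref{sec:conclude} concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm, $\mathbb{I}_n$ is the identity matrix, and $x_{k,l}$ is component $l$ of $x_k$. A reservoir is a point $\theta=[A\ B]$ of $\R^{n\times(n+1)}=\R^p$, where $p=n^2+n$. For matrices of equal size, $\langle q,\zeta\rangle=\mathrm{Tr}(q^\top\zeta)$. If $P$ is a space of real matrices and $F\supset\R$ is a field, $P_F$ denotes the $F$-span of $P$. Transcendence degree is written $\trdeg$.

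\section{Theory of Echo State Networks with Feedback}
\label{sec:theory}

\subsection{Echo State Networks and Training Data}

The activation $g$ is either the sigmoid $(1+\exp(-z))^{-1}$, which is the case treated in \cite{ENS}, or $\tanh z$. Then $g'=\phi(g)$, with $\phi(x)=x(1-x)$ or $\phi(x)=1-x^2$, respectively. We call a reservoir \emph{convergent} if $A^\top A<a^2\mathbb{I}_n$, where $a=4$ for the sigmoid and $a=1$ for tanh. This makes Eq.~\eqref{eq:states} a contraction.

The network starts from an arbitrary fixed $x_0\in\R^n$, runs for $L\ge0$ startup steps, and is trained on the next $N$ steps. With $T=L+N$, the data are the inputs $u_0,\dots,u_{T-1}$ and the targets $y_{L+1},\dots,y_T$. We call them \emph{admissible} if
\begin{itemize}
\item[(D1)] $u_0,\dots,u_L$ are not all zero, and
\item[(D2)] $y_{L+1},\dots,y_T$ are not all equal.
\end{itemize}
We allow a Tikhonov parameter $\gamma\ge0$ and define
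\begin{equation}
\Smin(A,B)=\min_{W,C}\Big[\frac1{2N}\sum_{k=L+1}^{T}(y_k-W^\top x_k-C)^2+\frac\gamma2\|W\|^2\Big].
\end{equation}
The theorem of \cite{ENS} concerns $\gamma=0$. Let $K_{xx}$, $K_{xy}$ and $\sigma_y^2$ be the empirical covariances and the target variance over the training steps. For $\gamma=0$, the normalized mean-square error is $\mathrm{NMSE}=2\Smin/\sigma_y^2$.

If $K_{xx}$ is invertible, the minimizer is unique, and $W=(K_{xx}+\gamma\mathbb{I}_n)^{-1}K_{xy}$. The residuals $r_k=y_k-W^\top x_k-C$ satisfy the normal equations
\begin{equation}\label{eq:normal}
\sum_{k=L+1}^T r_k=0,\qquad \frac1N\sum_{k=L+1}^T r_kx_k=\gamma W.
\end{equation}
We set $r_k=0$ for $k\le L$.

\subsection{The Feedback Gradient}

With feedback the cost is $\Smin(A+BV^\top,B)$. For a convergent reservoir, let $\Sfb(A,B)$ be the infimum of this cost over all $V$ for which $(A+BV^\top,B)$ is convergent.

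Put $z_k=Ax_{k-1}+Bu_{k-1}$ and $\Sigma_k=\diag g'(z_k)=\diag\phi(x_k)$, a positive diagonal matrix. Differentiating the recursion at $V=0$ gives
\begin{equation}\label{eq:sens}
\frac{\partial x_k}{\partial V}=\sum_{j=1}^k\Sigma_kA\Sigma_{k-1}\cdots A\Sigma_jB\,x_{j-1}^\top,
\end{equation}
where term $j$ contains $k-j$ factors $A$. Suppose that $K_{xx}$ is invertible, and let $G=\nabla_V\Smin(A+BV^\top,B)|_{V=0}$. Since $(W,C)$ is optimal, its variation does not contribute to $G$, and
\begin{equation}\label{eq:grad}
-NG=\sum_{j=1}^Tc_j\,x_{j-1},\qquad
c_j=\sum_{k=j}^Tr_k\,W^\top\Sigma_kA\Sigma_{k-1}\cdots A\Sigma_jB .
\end{equation}
For fixed data, the \emph{exceptional set} $\mathcal E\subset\R^p$ consists of the reservoirs for which $K_{xx}$ is singular or $G=0$. We write $\mathcal E_0$ for the set of reservoirs whose cost is not lowered by any $V\in\R^n$.

\section{Superiority of ESNs with Feedback on Every Admissible Data Set}
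\label{sec:proof}

We state the central theorem first. The data in it are fixed, and all codimensions are taken in the space $\R^p$ of reservoirs.

\begin{theorem}[Superiority of feedback for prescribed data, with optimal codimension]\label{thm:main}
Let $N\ge n+2$ and $m=\min(n,N-n-1)$. The following hold for every $x_0$, $L$ and $\gamma$, and for every admissible data set.
\begin{enumerate}
\item[(i)] The set $\mathcal E$ is closed, and it is a finite union of analytic submanifolds of codimension at least $m$.
\item[(ii)] If $(A,B)\notin\mathcal E$, then $V=-\alpha G$ satisfies
\begin{equation}
\Smin(A+BV^\top,B)<\Smin(A,B)
\end{equation}
for all small $\alpha>0$. If $(A,B)$ is convergent, so is $(A+BV^\top,B)$ for all small $\alpha$. In particular, $\mathcal E_0\subset\mathcal E$.
\end{enumerate}
Moreover, the number $m$ is optimal.
\begin{enumerate}
\item[(iii)] If $N\ge2n+1$, then $\mathcal E_0$ and $\mathcal E$ have codimension exactly $n$ for every admissible data set. If $N\le2n$ and $\gamma=0$, then every input satisfying (D1) has a nonconstant target for which both sets have codimension exactly $N-n-1$.
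\end{enumerate}
\end{theorem}

None of the hypotheses can be omitted. A constant target has zero cost. A tanh network with $x_0=0$ and zero input stays at rest under any feedback. If $N\le n+1$ and $\gamma=0$, then Lemma~\ref{lem:free} with $d=0$ shows that almost every reservoir fits the target exactly. Thus, under (D1) and with $\gamma=0$, feedback improves almost every reservoir \emph{if and only if} $N\ge n+2$ and the target is nonconstant.

\subsection{Preliminary Definitions and Known Results}

Besides elementary dimension theory of varieties \cite[Chapter~I]{Hart77}, we use three known results.

\medskip\noindent\textbf{Tame geometry} \cite{vdDM94,vdD98}.
The real field with the exponential and the restricted analytic functions is o-minimal and has analytic cell decomposition. All sets whose dimension we count, including $\mathcal E$ and $\mathcal E_0$, are definable in it. A definable set is a finite union of analytic submanifolds, and it is finite if its dimension is zero. If the nonempty fibers of a definable map have dimension at most $s$, the dimension of its domain is at most $s$ plus that of its image; the same holds with ``at least'' in both places. The finite members of a definable family have bounded cardinality. Finally, a semialgebraic set has the same dimension as its Zariski closure \cite[Section~2.8]{BCR98}.

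\medskip\noindent\textbf{Ax's theorem} (\cite[Theorem~3]{Ax71}, in the form of \cite[Theorem~5.1]{Kirby10}).
Let a field of characteristic zero carry a set of derivations with common field of constants $\mathcal C$. Suppose that $f_1,\dots,f_s$ and nonzero $E_1,\dots,E_s$ satisfy $DE_i=E_i\,Df_i$ for each of these derivations $D$. If the $f_i$ span a $\mathbb Q$-vector space of dimension $h$ modulo $\mathcal C$, then
\[
\trdeg_{\mathcal C}\mathcal C(f_1,\dots,f_s,E_1,\dots,E_s)\ge h+\operatorname{rank}(Df_i)_{D,i}.
\]

\medskip\noindent\textbf{Sussmann's lemma} \cite[Lemma~1]{Sussmann92}.
Let $(v_i,b_i)\in\R^2$ be finitely many pairs with $v_i\ne0$, no two of which are equal or opposite. Then the functions $\lambda\mapsto\tanh(v_i\lambda+b_i)$ and the constant $1$ are linearly independent. Since the sigmoid is $\frac12+\frac12\tanh(z/2)$, the same holds for the odd function $g-g(0)$ with either choice of $g$.

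\medskip
By a \emph{patch} we mean a connected analytic submanifold $Z\subset\R^p$ that is covered by one chart. The analytic functions on $Z$ form an integral domain. Its field of fractions $\mathcal M$ carries the coordinate derivations, whose field of constants is $\R$. We regard the entries of $\theta$, $z_k$ and $x_k$ as elements of $\mathcal M$, and define the subfields
\[
F_L=\R(x_1,\dots,x_L)\subset F=\R(x_1,\dots,x_T)\subset F(\theta).
\]

On a patch, the $z_{k,l}$ may satisfy rational linear relations. Let $\Lambda$ be the real span of the matrices $q=[q_1\ \cdots\ q_T]\in\mathbb Q^{n\times T}$ for which $\sum_kq_k^\top z_k$ is constant on $Z$. Let $\Xi$ be the $T\times(n+1)$ matrix whose row $k$ is $(x_{k-1}^\top,u_{k-1})$. We put
\begin{equation}\label{eq:numbers}
\rho=\dim\Lambda,\qquad \mu=\dim_F\{q\Xi:q\in\Lambda_F\},\qquad e=nT-\rho-\trdeg_\R F .
\end{equation}

We will also use abstract $\R$-linear derivations $\partial:F\to F$, which need not come from vector fields on $Z$. They form an $F$-vector space of dimension $\trdeg_\R F$. Each is determined by the matrix $\zeta\in F^{n\times T}$ with entries $\zeta_{lk}=\partial x_{k,l}/\phi(x_{k,l})$. Let $\mathcal D$ be the space of these matrices.

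Put $E_{k,l}=\exp(\beta z_{k,l})$, with $\beta=1$ for the sigmoid and $\beta=2$ for tanh. Then $E_{k,l}$ equals $x_{k,l}/(1-x_{k,l})$ or $(1+x_{k,l})/(1-x_{k,l})$, respectively. Hence the $E_{k,l}$ generate $F$, and $\partial E_{k,l}/E_{k,l}=\beta\zeta_{lk}$. For an integer matrix $q\in\Lambda$, the product $\prod E_{k,l}^{q_{lk}}$ is a real constant, so $\langle q,\zeta\rangle=0$. Therefore
\begin{equation}\label{eq:D}
\mathcal D\text{ is a subspace of codimension }e\text{ in }\Lambda_F^\perp,\quad\text{and in particular }e\ge0 .
\end{equation}

\subsection{Lemmas for Bounding the Dimension of the Exceptional Set}

The first lemma says that the weights retain at least $\dim Z$ algebraic degrees of freedom when the states are treated as constants.

\begin{lemma}[Freedom of the weights over the states]\label{lem:ax}
On a patch of codimension $d$,
\begin{equation}
p-d+e\le\trdeg_FF(\theta)\le p-\mu .
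\end{equation}
In particular, $\trdeg_FF(\theta)\ge p-d$ and $e+\mu\le d$.
\end{lemma}

\begin{proof}
Let $s$ be the dimension of the $\mathcal M$-span of the gradients of the $z_{k,l}$ on $Z$. Ax's theorem, applied to the $\beta z_{k,l}$ and the $E_{k,l}$, gives $\trdeg_\R F(z)\ge nT-\rho+s$. Note that $F(z)\subset F(\theta)$.

The gradient of each element of $F(z)$ lies in this $s$-dimensional span, whereas the gradients of the entries of $\theta$ span a space of dimension $p-d$. Choose $p-d-s$ entries of $\theta$ whose gradients are independent modulo the former span. If an element is algebraic over a subfield, then differentiating its minimal polynomial puts its gradient in the span of the gradients of that subfield. The chosen entries are therefore algebraically independent over $F(z)$. Hence $\trdeg_\R F(\theta)\ge nT-\rho+p-d$, which is the lower bound.

For $q\in\Lambda$, we have $\langle q\Xi,\theta\rangle=\sum_kq_k^\top z_k\in\R$. Thus $\theta$ satisfies $\mu$ independent affine equations over $F$, which gives the upper bound.
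\end{proof}

The next lemma is the main step. Lemma~\ref{lem:ax} bounds $\mu$, but a few constraints on $\theta$ could conceivably produce many relations in $\Lambda$. This does happen with $n$ constraints, as $B=0$ shows for a tanh network started at rest. We show that it cannot happen with fewer.

\begin{lemma}[Near algebraic independence of the training states]\label{lem:free}
Assume (D1). On every patch of codimension $d<n$,
\begin{equation}
\trdeg_{F_L}F\ge nN-d .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K=\{q\in\Lambda_F:q\Xi=0\}$, which has dimension $\rho-\mu$. We claim that the last $N$ columns of every element of $\mathcal K$ vanish. Suppose that this is false.

\emph{Step 1: choice of a real vector $v$.} Say that a vector in $\R^T$ \emph{starts at} $i$ if its first nonzero entry has index $i$. Consider the real vector space
\[
\mathcal N=\{v\in\R^T:qv=0\text{ for all }q\in\mathcal K\}.
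\]
It contains the last column $(u_0,\dots,u_{T-1})^\top$ of $\Xi$, which by (D1) starts at an index at most $L+1$. If $\mathcal N$ had vectors starting at each of $L+1,\dots,T$, it would contain the last $N$ coordinate vectors, contrary to our supposition. Hence there is an $i<T$ such that some $v\in\mathcal N$ starts at $i$ and no vector of $\mathcal N$ starts at $i+1$. Let $\Omega$ be the finite set of vectors in $\{0,1,-1\}^T$ that start at $i+1$. None of them lies in $\mathcal N$.

\emph{Step 2: choice of an element $q$ of $\mathcal K$.} Let $P=\{b\in\Lambda:bv=0\}$. Since $v$ is real, $\mathcal K\subset P_F$. Completing a basis of $\mathcal K$ with elements of $P$ gives a real subspace $P'\subset P$ with $P_F=\mathcal K\oplus P'_F$. For $b\in P$, let $q(b)$ be its component in $\mathcal K$. The map $b\mapsto q(b)$ is $\R$-linear, and its image spans $\mathcal K$ over $F$. For each $\omega\in\Omega$, the condition $q(b)\omega=0$ therefore defines a proper subspace of $P$. Choose $b$ outside these finitely many subspaces and put $q=q(b)$. Then
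\begin{equation}\label{eq:q}
q\Xi=0,\qquad q-b\in P'_F,\qquad q\omega\ne0\quad\text{for all }\omega\in\Omega .
\end{equation}
As $b$ and $P'$ are real, $\partial q\in P'_F$ for every derivation $\partial$ of $F$ over $\R$.

\emph{Step 3: a derivation that fixes $q$.} We impose three successive sets of linear conditions on $w\in F^n$.
\begin{itemize}
\item The matrix $wv^\top$ lies in $\Lambda_F^\perp$. This says that $w$ is orthogonal to $\Lambda v$, which gives $\rho-\dim P$ conditions.
\item The matrix $wv^\top$ lies in $\mathcal D$. By \eqref{eq:D}, this gives at most $e$ more conditions.
\item The derivation $\partial$ with matrix $wv^\top$ satisfies $\partial q=0$. Since $\partial q\in P'_F$ depends $F$-linearly on $w$, this gives at most $\dim P'=\dim P-(\rho-\mu)$ more conditions.
\end{itemize}
The total is at most $e+\mu$, and $e+\mu\le d<n$ by Lemma~\ref{lem:ax}. So there is a solution $w\ne0$, which we scale to have $w_l=1$ for some $l$. Its derivation satisfies $\partial q=0$ and $\partial x_{k,l}=v_k\phi(x_{k,l})$ for $k=1,\dots,T$.

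\emph{Step 4: the contradiction.} We have $g^{(s)}=\phi_s(g)$ for the polynomials $\phi_1=\phi$ and $\phi_{s+1}=\phi_s'\phi$. Since the $v_k$ are real, induction gives $\partial^sx_{k,l}=v_k^s\phi_s(x_{k,l})=v_k^sg^{(s)}(z_{k,l})$. Column $l$ of $q\Xi=0$ reads $\sum_{k=0}^{T-1}q_{k+1}x_{k,l}=0$. Applying $\partial^s$ yields
\begin{equation}\label{eq:taylor}
\sum_{k=1}^{T-1}q_{k+1}\,v_k^s\,g^{(s)}(z_{k,l})=0\qquad\text{for all }s\ge1 .
\end{equation}
These are identities in $\mathcal M^n$. Evaluate them at a point of $Z$ where the denominators of $q$ and the vectors $q\omega$, $\omega\in\Omega$, are all nonzero. At this point, Eq.~\eqref{eq:taylor} says that the analytic function
\[
\lambda\longmapsto\sum_{k=1}^{T-1}q_{k+1}\,\big(g(v_k\lambda+z_{k,l})-g(0)\big)
\]
is constant on $\R$. Define $\omega_{k+1}=\pm1$ when $(v_k,z_{k,l})=\pm(v_i,z_{i,l})$ at this point, and let all other entries of $\omega\in\R^T$ be zero. After terms with equal or opposite arguments are collected, the coefficient of $g(v_i\lambda+z_{i,l})-g(0)$ is $q\omega$. By Sussmann's lemma it vanishes. But $v$ starts at $i$, so $\omega$ starts at $i+1$ and belongs to $\Omega$. This contradicts the choice of the point and proves the claim.

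\emph{Step 5: conclusion.} Let $\Lambda^0$ consist of the elements of $\Lambda$ whose last $N$ columns vanish. The claim gives $\mathcal K\subset\Lambda^0_F$, so $\dim\Lambda^0\ge\rho-\mu$. The space $\Lambda^0$ is the relation space of the first $L$ steps, and \eqref{eq:D} for those steps gives $\trdeg_\R F_L\le nL-\dim\Lambda^0$. Therefore
\[
\trdeg_{F_L}F\ge(nT-\rho-e)-(nL-\rho+\mu)=nN-(e+\mu)\ge nN-d.\qedhere
\]
\end{proof}

We can now discard degenerate regressions by counting dimensions as if the states were free variables. Call the training states \emph{regular} if
\begin{itemize}
\item[(R1)] $K_{xx}$ is invertible and $W\ne0$, and
\item[(R2)] some residual is nonzero, and $x_{L+1},\dots,x_{\ell-2}$ span $\R^n$, where $\ell$ is the last time with $r_\ell\ne0$.
\end{itemize}

\begin{lemma}[Codimension of the reservoirs with irregular states]\label{lem:regular}
For admissible data and $N\ge n+2$, the reservoirs whose training states are not regular form a set of codimension at least $m$.
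\end{lemma}

\begin{proof}
Number the training steps $1,\dots,N$, and let $\mathcal B\subset\R^{n\times N}$ be the semialgebraic set of all irregular sequences $(x_1,\dots,x_N)$, whether or not a reservoir produces them. We first show that $\mathcal B$ has codimension at least $m$. Linear hyperplanes of $\R^n$ have $n-1$ parameters, and affine hyperplanes have $n$. So requiring $j$ vectors to lie in a common linear hyperplane has codimension at least $j-n+1$, and in a common affine hyperplane at least $j-n$.

It follows that $K_{xx}$ is singular in codimension at least $N-n$. If $K_{xx}$ is invertible, then $W=0$ means $K_{xy}=0$, which by (D2) consists of $n$ independent linear equations.

It remains to treat sequences that satisfy (R1) but not (R2). We divide them according to the largest $j\ge0$ for which $x_1,\dots,x_j$ do not span $\R^n$. This condition on the first $j$ states has codimension at least $j-n+1$, which suffices if $j\ge N-2$.

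Let $j\le N-3$. The failure of (R2) gives $r_k=0$ for $k\ge j+3$. Hence \eqref{eq:normal} is a linear system for $(W,C)$ that involves only the first $j+2$ states. Its matrix is
\[
\frac1N\sum_{k=1}^{j+2}\begin{pmatrix}x_k\\1\end{pmatrix}\begin{pmatrix}x_k\\1\end{pmatrix}^{\!\top}+\begin{pmatrix}\gamma\mathbb{I}_n&0\\0&0\end{pmatrix},
\]
and has rank at least $n$ because $x_1,\dots,x_{j+1}$ span $\R^n$. Each of the last $N-j-2$ states lies in the hyperplane $W^\top x+C=y_k$. There are two cases.
\begin{itemize}
\item The rank is $n+1$. Then the first $j+2$ states determine $(W,C)$, and the codimension is at least $(j-n+1)+(N-j-2)=N-n-1$.
\item The rank is $n$. Then the first $j+2$ states lie in an affine hyperplane and confine $(W,C)$ to a line. The codimension is at least $(j+2-n)+(N-j-2)-1=N-n-1$.
\end{itemize}
Thus $\dim\mathcal B\le nN-m$.

If the lemma were false, the training states would map some patch of codimension $d<m$ into $\mathcal B$. They would satisfy the equations of the Zariski closure of $\mathcal B$, and so generate a field of transcendence degree at most $nN-m<nN-d$ over $\R$. Since $d<n$, this contradicts Lemma~\ref{lem:free}.
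\end{proof}

The last lemma concerns the terms of highest degree in Eq.~\eqref{eq:grad}. We write $\mathsf A$ and $\mathsf B$ for a matrix and a vector of indeterminates.

\begin{lemma}[Independence of the gradient equations at fixed states]\label{lem:ci}
Let $\Bbbk$ be an algebraically closed field, let $W\in\Bbbk^n$ be nonzero, and let $\Delta_0,\Delta_1,\dots$ be invertible diagonal matrices over $\Bbbk$. Put
\[
h_s(\mathsf A,\mathsf B)=W^\top\Delta_0\mathsf A\Delta_1\cdots\mathsf A\Delta_s\mathsf B .
\]
Let $s_1,\dots,s_n$ be distinct positive integers, and let $f_\nu$ equal $h_{s_\nu}$ plus terms of lower total degree. Then the common zeros of $f_1,\dots,f_n$ in $\Bbbk^p$ have dimension at most $p-n$.
\end{lemma}

\begin{proof}
The points at infinity of this zero set satisfy $h_{s_1}=\dots=h_{s_n}=0$. So it suffices to bound the dimension of the cone $\mathcal H$ that these forms define. Every irreducible component of $\mathcal H$ contains the origin. By the affine dimension theorem, it is enough to find a linear subspace $\mathcal L$ of dimension $2n$ with $\dim(\mathcal H\cap\mathcal L)\le n$.

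Relabel the nodes so that $W_1\ne0$. Put $\chi_i=1$ if $W_i=0$, and $\chi_i=0$ otherwise. Let $\mathcal L$ consist of the pairs in which $\mathsf B$ is arbitrary and column $i$ of $\mathsf A$ is $\lambda_i(\mathbf e_i+\chi_i\mathbf e_1)$, where $\lambda\in\Bbbk^n$ and the $\mathbf e_i$ are the coordinate vectors. On $\mathcal L$, the row vectors $w^{(s)}=W^\top\Delta_0\mathsf A\cdots\mathsf A\Delta_s$ obey
\[
w_i^{(s)}=(\Delta_s)_{ii}\,\lambda_i\,\big(w_i^{(s-1)}+\chi_iw_1^{(s-1)}\big).
\]
For $s=1$ the bracket is a nonzero constant. By induction, for every $s\ge1$ the entry $w_i^{(s)}$ is a polynomial in $\lambda_1$ and $\lambda_i$ of degree exactly $s$ in $\lambda_i$, with leading coefficient in $\Bbbk\setminus\{0\}$. The equations of $\mathcal H\cap\mathcal L$ are $H(\lambda)\mathsf B=0$, where $H_{\nu i}=w_i^{(s_\nu)}$.

Let $(\lambda,\mathsf B)$ be the generic point of a component of $\mathcal H\cap\mathcal L$. Suppose that $\lambda_i$ is transcendental over $\Bbbk_i=\Bbbk(\lambda_1,\dots,\lambda_{i-1})$. The first $i-1$ columns of $H$ have entries in $\Bbbk_i$, so some nonzero row vector over $\Bbbk_i$ annihilates them. It does not annihilate column $i$, whose entries are polynomials in $\lambda_i$ over $\Bbbk_i$ of distinct degrees. Hence column $i$ is not in the span of the earlier columns. The number of such $i$ is $t=\trdeg_\Bbbk\Bbbk(\lambda)$, so $H$ has rank at least $t$. Thus $\mathsf B$ has transcendence degree at most $n-t$ over $\Bbbk(\lambda)$, and the component has dimension at most $n$.
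\end{proof}

\subsection{Proving the Superiority of Feedback for Prescribed Data}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(i) The complement of $\mathcal E$ is open by continuity, and $\mathcal E$ is definable. Suppose that it has codimension $d<m$. Remove the reservoirs with irregular states, which by Lemma~\ref{lem:regular} have smaller dimension, and divide the rest according to the value of $\ell$ in (R2). We obtain a patch $Z$ of codimension $d$ on which the states are regular, $\ell$ is constant, and $G=0$.

On $Z$, the quantities $W$, $r_k$ and $\Sigma_k$ are rational functions of the states, so their entries lie in $F$. Replace the explicit factors $A$ and $B$ in Eq.~\eqref{eq:grad} by $\mathsf A$ and $\mathsf B$. Each $c_j$ then becomes a polynomial over $F$. It is zero for $j>\ell$, and
\[
c_j=r_\ell\,h_{\ell-j}+\text{terms of lower degree}\qquad(j\le\ell),
\]
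where $h_s$ is as in Lemma~\ref{lem:ci} with $\Delta_i=\Sigma_{\ell-i}$.

By (R2), the vectors $x_0,\dots,x_{\ell-2}$ span $F^n$. Keeping each one that is not in the span of its predecessors gives a basis $x_{j_1-1},\dots,x_{j_n-1}$ with $j_1<\dots<j_n\le\ell-1$. In this basis, coordinate $\nu$ of $r_\ell^{-1}\sum_jc_jx_{j-1}$ has the form
\[
f_\nu=r_\ell^{-1}\Big(c_{j_\nu}+\sum_{j>j_\nu}b_{\nu j}c_j\Big),\qquad b_{\nu j}\in F .
\]
Its leading form is $h_{\ell-j_\nu}$, and the integers $\ell-j_\nu$ are distinct and positive. By Lemma~\ref{lem:ci}, applied over the algebraic closure of $F$, the $f_\nu$ define a variety of dimension at most $p-n$. Since $G=0$ on $Z$, the point $\theta\in\mathcal M^p$ is a common zero of the $f_\nu$. Hence $\trdeg_FF(\theta)\le p-n$. Lemma~\ref{lem:ax} now gives $d\ge n\ge m$, a contradiction.

(ii) Outside $\mathcal E$ the cost is smooth near $V=0$, and the choice $V=-\alpha G$ changes it by $-\alpha\|G\|^2+O(\alpha^2)$ with $G\ne0$. Convergence is an open condition. This step is the same as in \cite{ENS}.

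(iii) The subspace $B=0$ lies in $\mathcal E_0$ and has codimension $n$, which settles the case $N\ge2n+1$. Now let $N\le2n$ and $\gamma=0$. Consider the pairs $(\theta,\{y_k\})$ for which $K_{xx}$ is invertible and $y_k=W^\top x_k+C$ at all training steps, for some $W\ne0$ and $C$. By (i), $K_{xx}$ is invertible on a nonempty open set, so these pairs form a set of dimension $p+n+1$. Their targets are nonconstant. Some fiber of the projection to $\{y_k\}\in\R^N$ has dimension at least $p-(N-n-1)$. The cost is zero on this fiber, so the fiber lies in $\mathcal E_0$.
\end{proof}

\subsection{Uniform Superiority over the Whole Class of ESNs}

Theorem~\ref{thm:main} verifies the hypothesis of \cite[Corollary~1]{ENS} for all admissible data and all weight distributions with a density. Since no nonconstant target is excluded, the average gain is even bounded away from zero.

\begin{corollary}[A gap in the average error, uniform over all targets]\label{cor:class}
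Fix $n$, $L$, $x_0$ and $N\ge n+2$, and let $\gamma=0$. Let $\mathbb P$ be a probability measure on the convergent reservoirs that gives no mass to analytic submanifolds of codimension at least $m$. For each compact set $\mathcal U$ of inputs satisfying (D1), there is a $c>0$ such that
\begin{equation}
\mathbb E\big[\Smin(A,B)-\Sfb(A,B)\big]\ge c\,\sigma_y^2
\end{equation}
for every input in $\mathcal U$ and every target.
\end{corollary}

\begin{proof}
Constant targets are trivial, and by shifting and scaling we may take the target to have mean zero and variance one. The data then range over a compact set of admissible data. If no such $c$ exists, there is a convergent sequence of data sets along which the expectation tends to zero.

Let $\mathcal E$ be the exceptional set of the limit, so that $\mathbb P(\mathcal E)=0$. For a convergent reservoir outside $\mathcal E$, choose a small $V$ as in Theorem~\ref{thm:main}(ii), with $K_{xx}$ invertible both with and without feedback. Both costs are then continuous in the data at the limit. So $\Smin-\Sfb$ has a positive lower limit along the sequence. This holds almost surely, which contradicts Fatou's lemma.
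\end{proof}

If $m\ge2$, the corollary also covers weights that are drawn from a density, with $A$ then rescaled to a prescribed norm. Indeed, the preimage of a submanifold of codimension two under this rescaling is a null set. Such normalized ensembles are concentrated on a hypersurface, so a bound of codimension one gives no information about them.

\section{Optimization of the Feedback Vector}
\label{sec:optimize}

In \cite{ENS}, the vector $V$ is trained by gradient descent on a nonconvex cost. Feedback moves a reservoir along an affine subspace of dimension $n$, and the stationary points of the cost lie where this subspace meets $\mathcal E$. Codimension $n$ is just what is needed to make that intersection finite. We obtain an analogue of Sontag's finiteness theorem \cite{Sontag96} in which the data are prescribed.

\begin{corollary}[Finitely many stationary feedback vectors]\label{cor:finite}
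Let $N\ge2n+1$ and fix admissible data. For almost every $(A,B)$, the function $V\mapsto\Smin(A+BV^\top,B)$ is analytic with nonzero gradient at all but finitely many $V\in\R^n$. The number of exceptions is bounded in terms of $n$, $L$ and $N$ alone.
\end{corollary}

\begin{proof}
The bijection $(A,B,V)\mapsto(A+BV^\top,B,V)$ maps the set
\[
\{(A,B,V):(A+BV^\top,B)\in\mathcal E\}
\]
onto $\mathcal E\times\R^n$, which has dimension $p$. Hence the pairs $(A,B)$ over which this set has a fiber of positive dimension form a set of dimension at most $p-1$. All other fibers are finite. They belong to one definable family, with the reservoir, the data, $x_0$ and $\gamma$ as parameters, so their cardinalities are bounded.
\end{proof}

\section{Comparison with Doubling the Number of Nodes}
\label{sec:double}

We now bound the size of the gain, taking $\gamma=0$. For a readout $W$, consider the $n$ signals $W^\top\partial x_k/\partial V_i$ given by Eq.~\eqref{eq:sens}. Let $S_{2n}$ be the least-squares cost of an affine readout of $2n$ signals, namely the $n$ states and these $n$ signals at the optimal $W$.

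\begin{theorem}[Lower bound on the gain, uniform over targets]\label{thm:double}
Let $N\ge3n$ and fix an input satisfying (D1). For almost every convergent $(A,B)$ there is a finite constant $\kappa$ such that every nonconstant target with $\mathrm{NMSE}<1$ satisfies
\begin{equation}\label{eq:double}
\Smin-\Sfb\ge\frac{\Smin-S_{2n}}{1+\kappa\eta},\qquad
\eta=\sqrt{\frac{\mathrm{NMSE}}{1-\mathrm{NMSE}}}.
\end{equation}
Suppose further that the target is a fixed nonconstant affine readout plus a random residual, distributed uniformly on a sphere about zero in the orthogonal complement of all affine readouts. Then
\begin{equation}\label{eq:mean}
\mathbb E\Big[\frac{\Smin-\Sfb}{\Smin}\Big]\ge\frac1{1+\kappa\eta}\cdot\frac n{N-n-1}.
\end{equation}
In comparison, any $n$ additional readout signals chosen independently of the residual give a mean relative gain of at most $n/(N-n-1)$.
\end{theorem}

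The proof uses a damped Gauss--Newton step. To make $\kappa$ independent of the target, we need a rank condition for all readouts at once.

\begin{lemma}[Feedback supplies $n$ new signals for every readout]\label{lem:rank}
Let $N\ge3n$ and assume (D1). For almost every $(A,B)$ and all $W\ne0$, the $2n+1$ sequences $1$, $x_{k,i}$ and $W^\top\partial x_k/\partial V_i$ are linearly independent over the training steps.
\end{lemma}

\begin{proof}
Treat $\theta,x_1,\dots,x_T$ in Eq.~\eqref{eq:sens} as free variables, with $\Sigma_k=\diag\phi(x_k)$. The maximal minors of the $N\times(2n+1)$ matrix of sequences are real polynomials that are homogeneous in $W$. By elimination theory \cite[Theorem~I.5.7A]{Hart77}, there are real polynomials $Q_\nu(\theta,x_1,\dots,x_T)$ that all vanish exactly when the sequences are dependent for some nonzero $W\in\mathbb C^n$. Substituting the true states makes each $Q_\nu$ an analytic function of $\theta$. It suffices to show that one of these functions is not identically zero.

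Suppose that all of them are. Lemmas~\ref{lem:ax} and~\ref{lem:free} with $Z=\R^p$ show that the entries of $\theta,x_{L+1},\dots,x_T$ are algebraically independent over $F_L$. So if we fix $x_1,\dots,x_L$ at the startup states of any one reservoir, the $Q_\nu$ vanish for \emph{arbitrary} values of $\theta,x_{L+1},\dots,x_T$. We exhibit values at which they do not.

Take $A=0$ and $B=(1,\dots,1)^\top$. A linear dependence with coefficients $(c,w,v)$ reads
\begin{equation}\label{eq:dep}
c+w^\top x_k+\big(W^\top\phi(x_k)\big)\big(v^\top x_{k-1}\big)=0,\qquad k=L+1,\dots,T.
\end{equation}
Let the first $n+1$ training states be affinely independent points whose coordinates are roots of $\phi$, with the last one nonzero. This forces $c=0$ and $w=0$. Choose the next $2n-1$ states in general position, so that over those steps any $n$ of the vectors $\phi(x_k)$ are independent, and so are any $n$ of the vectors $x_{k-1}$. If $W$ and $v$ are both nonzero, each factor of the product in \eqref{eq:dep} vanishes at no more than $n-1$ of these $2n-1$ steps, which is impossible. Hence $W\ne0$ forces $v=0$, and some $Q_\nu$ is nonzero at these values.
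\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:double}}]
Fix a convergent reservoir as in Lemma~\ref{lem:rank}. Let $\Phi(V)\in\R^{N\times n}$ contain the centered training states under feedback $V$, and let $Y$ be the centered target, both divided by $\sqrt N$. The cost under feedback $V$ is $\frac12\min_W\|Y-\Phi(V)W\|^2$. Write $\Phi=\Phi(0)$, and let $\Phi'[v]$ be the derivative at $0$ in the direction $v$.

Lemma~\ref{lem:rank}, compactness of the unit sphere and linearity in $W$ give a $\varsigma>0$ such that
\begin{equation}\label{eq:coercive}
\|\Phi w+\Phi'[v]W\|\ge\varsigma\,\big(\|w\|+\|W\|\,\|v\|\big)\qquad\text{for all }w,v,W\in\R^n .
\end{equation}
Choose $\delta>0$ such that every $V$ with $\|V\|\le\delta$ preserves convergence. Choose $M\ge\|\Phi\|$ such that, for these $V$,
\[
\|\Phi(V)-\Phi\|\le M\|V\|,\qquad\|\Phi(V)-\Phi-\Phi'[V]\|\le M\|V\|^2 .
\]
Put $\kappa=\max\{3M^2/\varsigma^2,\ M/(\varsigma\delta)\}$. None of these constants depends on the target.

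Let $W$ be the optimal readout and $R=Y-\Phi W$, so that $\eta=\|R\|/\|\Phi W\|$. Let $U=\Phi w+\Phi'[v]W$ be the orthogonal projection of $R$ onto the span of the $2n$ centered signals. Then $\Smin-S_{2n}=\frac12\|U\|^2$. From \eqref{eq:coercive} and $\|\Phi W\|\le M\|W\|$ we get
\[
\|v\|\le\frac{M\|U\|}{\varsigma\|\Phi W\|}\le\frac{M\eta}{\varsigma}.
\]
Take $\alpha=1/(1+\kappa\eta)$. Then $\alpha\eta\le1/\kappa$, so $\|\alpha v\|\le\delta$. With feedback $\alpha v$ and readout $W+\alpha w$, the residual is $R-\alpha U-\varepsilon$, where
\[
\|\varepsilon\|\le M\alpha^2\|v\|\big(\|W\|\,\|v\|+\|w\|\big)
\le\frac{\kappa\alpha^2\|U\|^2}{3\|\Phi W\|}\le\|R\| .
\]
Since $\|R-\alpha U\|^2=\|R\|^2-(2\alpha-\alpha^2)\|U\|^2\le\|R\|^2$, it follows that
\begin{align*}
2\Sfb&\le\|R-\alpha U\|^2+3\|R\|\,\|\varepsilon\|\\
&\le\|R\|^2-\big(2\alpha-\alpha^2(1+\kappa\eta)\big)\|U\|^2=2\Smin-\alpha\|U\|^2 .
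\end{align*}
This is \eqref{eq:double}.

For the random target, $W$, $\Smin$ and $\eta$ are fixed, and $R$ is isotropic in a space of dimension $N-n-1$. Its projection onto a fixed subspace of dimension $s$ has mean square $s\|R\|^2/(N-n-1)$. By Lemma~\ref{lem:rank}, $U$ is such a projection with $s=n$, which gives \eqref{eq:mean}. Any $n$ additional signals give such a projection with $s\le n$.
\end{proof}

Lemma~\ref{lem:rank} also shows that $\mathcal E$ can have codimension $n$ away from the trivial locus $B=0$. Take a reservoir as in that lemma and a target that it fits exactly with $W\ne0$. The Hessian form of the cost in $V$ is the squared distance from $\Phi'[v]W$ to the range of $\Phi$, so it is positive definite. This Hessian is the derivative of $G$ along the directions $A+BV^\top$. By the implicit function theorem, every nearby target has a manifold of reservoirs of codimension $n$, with $B\ne0$, at which $V=0$ is a strict local minimum.

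\section{Discussion and Conclusion}
\label{sec:conclude}

We have shown that the advantage of state feedback does not depend on generic data. On every admissible data set, feedback lowers the cost of all reservoirs outside a set of codimension at least $\min(n,N-n-1)$, and this bound is optimal. For the networks with $n=10$ and $N=1000$ used in the Mackey--Glass and channel equalization tests of \cite{ENS}, the exceptional set has codimension exactly $10$ in the $110$-dimensional space of weights. The same theorem gives finitely many stationary feedback vectors for almost every reservoir, and an average gain that is uniform over all targets. Theorem~\ref{thm:double} identifies a regime, that of small normalized error, in which feedback provably matches a doubling of the number of readout signals.

Like the theorem of \cite{ENS}, these results concern the training cost. The constants $c$ and $\kappa$ come from compactness arguments, so they do not account for the reductions of $30\%$ to $60\%$ in test error reported there. Estimating them for large random reservoirs remains open, as does the extension to activations that are not fractional linear functions of an exponential.

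\end{document}
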